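# A Short Proof of the Lipschitz Continuity of the Gradient in a Hyperbolic Coefficient Control Problem with Dirichlet Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** İğret Araz and Subaşı studied the control of a positive coefficient $q\in W_2^1(0,l)$ in the equation $u_{tt}-u_{xx}+q(x)u=0$ with Dirichlet conditions. They showed that the regularized final-time cost functional has a Lipschitz continuous gradient on the admissible set. We give a simpler, self-contained proof. The remainder estimate that identifies the gradient is applied four times, and Lipschitz continuity follows with no estimate for the increment of the adjoint state. The constant is explicit and valid for all strictly positive coefficients in $W_2^1(0,l)$, so it does not depend on the bounds defining the admissible set. The necessary condition for an optimal control is also recovered.

## 1. Introduction

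The equation $u_{tt}-u_{xx}+q(x)u=0$ describes a string on an elastic support of stiffness $q$. Choosing $q$ so that the string reaches a prescribed shape is a nonlinear control problem. When it is solved by a gradient method, a Lipschitz constant of the gradient determines a safe step size. The works closest to the present one are the following.

İğret Araz and Subaşı [1] have minimized the functional

$$\int_0^l[u(x,T;q)-y(x)]^2dx+\alpha\|q-r\|^2_{W_2^1(0,l)}$$

for this equation. They express its gradient through two adjoint problems, and their main theorem [1, Theorem 2] states that the gradient is Lipschitz continuous. The proof introduces boundary value problems for the increments of both adjoint functions and estimates their solutions.

Gerken and Lechleiter [2] have treated the equation

$$u_{tt}-\Delta u+c(x,t)u=f$$

and have shown by energy estimates that the map $c\mapsto u$ is differentiable with a quadratic remainder.

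El Mezegueldy and Dardour [3] have controlled the coefficient $v$ in

$$u_{tt}+u_t=\Delta u+v(x,t)u+f$$

on an infinite time interval. They obtain differentiability from the implicit function theorem. As in [1], the Lipschitz bound for the derivative of the cost rests on the Lipschitz dependence of both the state and the adjoint state.

Outside control theory, Berger, Absil, Jungers, and Nesterov [4] have shown that a differentiable function on a finite-dimensional normed space has a Lipschitz gradient if

$$|f(p)-f(q)-\langle f'(q),p-q\rangle|\le K\|p-q\|^2\quad\text{for all }p,q.$$

Their proof compares two tangent planes at two test points. Statements of this kind are known as converse Taylor theorems. On a convex subset they depend on the shape of the subset; see Kryštof and Zajíček [5].

We take the comparison of tangent planes from [4] and carry it out directly on the cone of nonnegative bounded coefficients, with test points chosen to stay in that cone. A quadratic remainder estimate is already used to find the gradient. Once it is proved on the whole cone, the theorem of [1] needs no further information about the wave equation. The proof uses no increment of the adjoint state, no linearized equation, no second derivative, and no Gronwall inequality. The gradient formula and the adjoint problems are those of [1], and the Fourier and Duhamel formulas are classical.

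## 2. Statement of the Problem

In $\Omega=(0,l)\times(0,T)$ we consider the problem

$$\begin{aligned}&u_{tt}-u_{xx}+q(x)u=0,\\ &u(x,0)=\varphi_1(x),\quad u_t(x,0)=\varphi_2(x),\\ &u(0,t)=u(l,t)=0,\end{aligned}\tag{1}$$

whose solution is denoted by $u_q$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(0,l)$. The space $W=W_2^1(0,l)$ carries the inner product $\langle f,h\rangle_W=(f,h)+(f',h')$, and $V$ is its subspace of functions vanishing at $0$ and $l$.

The data are $\varphi_1\in V$, $\varphi_2,y\in L_2(0,l)$, $r\in W$, and $\alpha>0$. Remark 2 removes the endpoint condition on $\varphi_1$. The problem of [1] is to minimize

$$J_\alpha(q)=J(q)+\alpha\|q-r\|_W^2,\qquad J(q)=\|u_q(T)-y\|^2,\tag{2}$$

over the set

$$Q=\{q\in W:\ 0<q_1\le q(x)\le q_2,\ \|q\|_W\le q_3\},\tag{3}$$

which is assumed nonempty. We shall study $J$ on the larger set

$$P=\{q\in L_\infty(0,l):\ q\ge0\}.$$

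For $h\in W$, averaging the inequality $h(x)^2\le h(s)^2+2\|h\|\|h'\|$ over $s$ gives

$$\|h\|_\infty\le\kappa\|h\|_W,\qquad \kappa^2=1+1/l.\tag{4}$$

Hence $U=\{q\in W:\min q>0\}$ is open in $W$, and $Q\subset U\subset P$. Two constants will be used throughout:

$$M=\|\varphi_1\|+T\|\varphi_2\|,\qquad K=\frac{T^4}{12}\,M\,(4M+\|y\|).\tag{5}$$

Section 3 solves (1). Section 4 discusses optimal controls and is not needed for the main theorem. Section 5 proves the remainder estimate and finds the gradient. Section 6 contains the main theorem, and Section 7 gives the necessary condition.

## 3. Solvability of the Problem

As in [1], a generalized solution of (1) is a function $u\in W_2^1(\Omega)$ that vanishes at $x=0,l$, equals $\varphi_1$ at $t=0$, and satisfies

$$\int_\Omega(-u_t\psi_t+u_x\psi_x+qu\psi)\,dx\,dt=(\varphi_2,\psi(\cdot,0))\tag{6}$$

for all $\psi\in W_2^1(\Omega)$ vanishing at $x=0,l$ and at $t=T$. Such a function belongs to $C([0,T];L_2(0,l))$.

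For $q\in P$, the form $A_q(v,w)=(v',w')+(qv,w)$ is an equivalent inner product on $V$, and $V$ is compactly and densely embedded in $L_2(0,l)$. The spectral theorem for compact self-adjoint operators [6, Chapter 6] therefore gives an orthonormal basis $e_k\in V$ of $L_2(0,l)$ and numbers $\omega_k>0$ with

$$A_q(e_k,v)=\omega_k^2(e_k,v),\qquad v\in V.\tag{7}$$

The functions $e_k/\omega_k$ form an orthonormal basis of $(V,A_q)$. For $t\ge0$ put

$$C_q(t)v=\sum_k\cos(\omega_kt)(v,e_k)e_k,\qquad S_q(t)v=\sum_k\frac{\sin(\omega_kt)}{\omega_k}(v,e_k)e_k.$$

These operators are symmetric on $L_2(0,l)$, and

$$\|C_q(t)\|\le1,\qquad\|S_q(t)\|\le t.\tag{8}$$

**Lemma 1.** *For each $q\in P$, problem (1) has exactly one generalized solution, namely*

$$u_q(t)=C_q(t)\varphi_1+S_q(t)\varphi_2.\tag{9}$$

*For all $p,q\in P$,*

$$u_p(t)-u_q(t)=-\int_0^tS_q(t-s)\big[(p-q)u_p(s)\big]\,ds.\tag{10}$$

*Proof.* The Fourier coefficients $b_k(t)$ of (9) satisfy

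$$b_k'(t)^2+\omega_k^2b_k(t)^2=\omega_k^2(\varphi_1,e_k)^2+(\varphi_2,e_k)^2.$$

The right-hand sides have the finite sum $A_q(\varphi_1,\varphi_1)+\|\varphi_2\|^2$, so the series (9) converges in $C([0,T];V)\cap C^1([0,T];L_2)$. By (7), its partial sums satisfy (6) with truncated data. Passing to the limit shows that (9) is a solution.

Now let $u$ be any generalized solution with coefficient $p$, and put $b(t)=(u(t),e_k)$, where $e_k$ still belongs to $q$. Testing the identity for $u$ with $\psi=\theta(t)e_k(x)$, $\theta(T)=0$, gives

$$b''+\omega_k^2b=-((p-q)u,e_k),\qquad b(0)=(\varphi_1,e_k),\quad b'(0)=(\varphi_2,e_k).$$

Variation of constants yields the $k$th Fourier coefficient of (10), with $u$ in place of $u_p$. The case $p=q$ proves uniqueness, and the general case proves (10). □

From (8)–(10), for $p,q\in P$ and $0\le t\le T$,

$$\|u_q(t)\|\le M,\qquad \|u_p(t)-u_q(t)\|\le\tfrac12Mt^2\|p-q\|_\infty.\tag{11}$$

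**Remark 2.** For an arbitrary $\varphi_1\in L_2(0,l)$, and in particular for any $\varphi_1\in W$, let (9) define $u_q$. Both sides of (10) are continuous in $\varphi_1\in L_2(0,l)$, so (10) and (11) remain true by density. All results below therefore hold for such data too.

## 4. Existence and Uniqueness of the Optimal Solution

In [1], these questions are referred to a theorem of Goebel [7], which applies to a dense set of initial guesses $r$. For completeness we recover that conclusion by standard arguments. We use Mazur's theorem: a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set [8, Theorem 1.20].

**Proposition 3.** *The functional $J_\alpha$ attains its minimum on $Q$ for every $r\in W$. The minimizer is unique for all $r$ in a dense subset of $W$.*

*Proof.* The set $Q$ is closed, bounded, and convex. A minimizing sequence thus has a subsequence converging weakly in $W$, and uniformly, to a point of $Q$. This point is a minimizer, because $J$ is continuous in the uniform norm by (11) and the penalty is weakly lower semicontinuous.

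The function

$$\Phi(r)=\max_{q\in Q}\big\{2\alpha\langle r,q\rangle_W-J(q)-\alpha\|q\|_W^2\big\}$$

is convex and Lipschitz on $W$. The expression in braces equals $\alpha\|r\|_W^2-J_\alpha(q)$, so every minimizer $q^*$ gives a subgradient $2\alpha q^*$ of $\Phi$ at $r$. Hence $q^*$ is unique wherever $\Phi$ is Gâteaux differentiable. □

## 5. Adjoint Problem and Gradient of the Functional

For $q\in P$ define

$$\eta_q(t)=-2S_q(T-t)[u_q(T)-y].\tag{12}$$

By Lemma 1 with time reversed, this is the solution of the adjoint problem of [1]:

$$\begin{aligned}&\eta_{tt}-\eta_{xx}+q\eta=0,\qquad \eta(0,t)=\eta(l,t)=0,\\ &\eta(x,T)=0,\qquad \eta_t(x,T)=2[u_q(x,T)-y(x)].\end{aligned}$$

Since $u_q,\eta_q\in L_2(\Omega)$, the function

$$g_q(x)=\int_0^Tu_q(x,t)\,\eta_q(x,t)\,dt$$

belongs to $L_1(0,l)$. Consider the remainder

$$R(p,q)=J(p)-J(q)-\int_0^lg_q\,(p-q)\,dx.\tag{13}$$

**Lemma 4.** *For all $p,q\in P$,*

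$$|R(p,q)|\le K\|p-q\|_\infty^2.\tag{14}$$

*Proof.* Put $h=p-q$ and $w=u_p-u_q$. Expanding the square and using (10), (12), and the symmetry of $S_q$, we get

$$J(p)-J(q)=2(u_q(T)-y,w(T))+\|w(T)\|^2=\int_0^T(\eta_q,hu_p)\,dt+\|w(T)\|^2.$$

Therefore

$$R(p,q)=\int_0^T(\eta_q,hw)\,dt+\|w(T)\|^2.$$

By (8) and (11), $\|\eta_q(t)\|\le2(M+\|y\|)(T-t)$ and $\|w(t)\|\le\frac12Mt^2\|h\|_\infty$. It follows that

$$|R(p,q)|\le\Big[M(M+\|y\|)\int_0^T(T-t)t^2dt+\frac{M^2T^4}{4}\Big]\|h\|_\infty^2=K\|h\|_\infty^2.\qquad\square$$

By (4) and the Riesz theorem, there is a unique $\xi_q\in W$ with

$$\langle\xi_q,h\rangle_W=\int_0^lg_qh\,dx,\qquad h\in W.\tag{15}$$

This is the weak form of the second adjoint problem of [1], $-\xi''+\xi=g_q$, $\xi'(0)=\xi'(l)=0$. For $p,q\in U$ we now have

$$J_\alpha(p)-J_\alpha(q)-\langle\xi_q+2\alpha(q-r),p-q\rangle_W=R(p,q)+\alpha\|p-q\|_W^2.$$

The right-hand side is $O(\|p-q\|_W^2)$ by (4) and (14). Thus $J_\alpha$ is Fréchet differentiable on $U$, with gradient

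$$J_\alpha'(q)=\xi_q+2\alpha(q-r).\tag{16}$$

## 6. Lipschitz Continuity of the Gradient

**Theorem 5.** *For all $p,q\in P$,*

$$\|g_p-g_q\|_{L_1(0,l)}\le4K\|p-q\|_\infty.\tag{17}$$

*For all $p,q\in U$, and in particular for all $p,q\in Q$,*

$$\|J_\alpha'(p)-J_\alpha'(q)\|_W\le L\|p-q\|_W,\tag{18}$$

*where*

$$L=2\alpha+4K\kappa^2=2\alpha+\frac{T^4}{3}\Big(1+\frac1l\Big)M(4M+\|y\|).$$

*Proof.* We may assume that $\delta=\|p-q\|_\infty>0$. Let $\chi$ be the indicator function of the set $\{g_p>g_q\}$, and put

$$a=\min(p,q)+\delta\chi,\qquad b=\min(p,q)+\delta(1-\chi).$$

The four functions $p,q,a,b$ all lie between $\min(p,q)$ and $\min(p,q)+\delta$. So they belong to $P$, and their mutual distances in $L_\infty$ are at most $\delta$. Substituting (13), in which all values of $J$ cancel, and then applying (14), we obtain

$$\begin{aligned}\delta\|g_p-g_q\|_{L_1}&=\int_0^l(g_p-g_q)(a-b)\,dx\\&=R(a,q)-R(a,p)-R(b,q)+R(b,p)\le4K\delta^2.\end{aligned}$$

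This proves (17). For $p,q\in U$ and $h\in W$, relations (15), (17), and (4) give

$$|\langle\xi_p-\xi_q,h\rangle_W|\le4K\|p-q\|_\infty\|h\|_\infty\le4K\kappa^2\|p-q\|_W\|h\|_W.$$

Hence $\|\xi_p-\xi_q\|_W\le4K\kappa^2\|p-q\|_W$, and (18) follows from (16). □

Squaring (18) with $p=q+\delta q$ gives Theorem 2 of [1], with $c_8=L^2$. This constant does not depend on $q_1,q_2,q_3$, or $r$. The test functions $a$ and $b$ may be discontinuous and may violate the constraints in (3), which is why Lemma 4 was proved on $P$.

## 7. The Necessary Condition for Optimal Solution

Let $q^*$ minimize $J_\alpha$ on $Q$, and let $q\in Q$. Since $Q$ is convex, the function $\theta\mapsto J_\alpha(q^*+\theta(q-q^*))$ attains its minimum over $[0,1]$ at $\theta=0$. Its derivative there is nonnegative, so (16) gives the condition of [1]:

$$\langle\xi_{q^*}+2\alpha(q^*-r),\,q-q^*\rangle_W\ge0\qquad\text{for all }q\in Q.\tag{19}$$
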